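# A SCALE FACTOR FOR EVERY COMMODITY AND ARC: PARALLEL ITERATION BOUNDS FOR FLOWS WITH POLYNOMIAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Meyer split a convex flow problem with $k$ commodities into $k$ parallel subproblems by means of a separable approximation with one adjustable scale factor. We ask what is gained if every commodity has its own factor on every arc, and we give a rule for choosing these factors that needs no tuning, line-search, trust region or momentum.

Suppose that the arc costs are polynomials of degree at most $p$ with nonnegative coefficients, that subproblems are solved exactly, and that each commodity starts from the flow it would choose alone. The relative error after $N$ iterations is then $O(\log k/N+k/N^2+k^{p-1}/N^p)$, with a constant depending only on $p$. If each commodity has one origin and one destination, and some optimal flow uses routes with at most $L$ nonlinear arcs, then $O(L^2\log^3k/\varepsilon)$ iterations give relative error $\varepsilon$.

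One factor cannot do the same. There are quadratic problems on which, from a given start, our rule comes within a factor 4 of the optimum in $O(\log^3k)$ iterations. On these problems, exact subproblems with a single factor require $\Omega((k/\log^2k)^{1/3})$ iterations, however the factor, the trust regions and the convex combinations of earlier solutions are chosen. The first bound is optimal up to logarithms, for errors below one, among overestimating rules that treat alike arcs with equal costs and equal flow histories.

## 1. Introduction

The method of [Chen and Meyer 86] lets each commodity choose a flow change as though its effect on the arc loads were magnified by a factor $\sigma$. The value $\sigma=k$ yields an overestimate of the objective, and the limit $\sigma\to0$ yields an underestimate. Their algorithm moves $\sigma$ up or down according to the outcome of the preceding step, and they prove that its accumulation points are optimal.

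A single factor is a compromise. An arc on which only one commodity is moving calls for $\sigma=1$, while an arc on which all commodities move together calls for $\sigma=k$, and one route may contain arcs of both kinds. It is therefore natural to allow a factor $\sigma_{qj}$ for each commodity $q$ and arc $j$. The approximation remains an overestimate if the numbers $1/\sigma_{qj}$ sum to one on every arc, so these numbers may be regarded as *shares* of the arc. Can good shares be learned during the run, and can they achieve something that no adjustment of a single factor achieves?

For polynomial costs and exact subproblems, both answers are yes. Our rule divides each arc into thirds. One third is shared equally, one in proportion to current flow, and one in proportion to a running account of how hard each commodity has pushed against its share. A commodity that is held back by a small share thereby increases its account, and sharp increases can occur only logarithmically often.

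Section 2 states the assumptions and reviews earlier work. Section 3 analyzes one step, and Section 4 proves the two upper bounds. Section 5 constructs the networks that give the lower bounds.

## 2. The Multicommodity Problem

Let $A$ be the node-arc matrix of a directed network with $n$ arcs, used by $k\ge2$ commodities. We consider

$$\min\ f(\mathbf x):=\sum_{j=1}^n f_j(t_j(\mathbf x))\quad\text{s.t.}\quad \mathbf x\in\Omega:=\Omega_1\times\cdots\times\Omega_k, \tag{MCP}$$

with the following notation:

$\Omega_q:=\{\mathbf x_q\in R^n_+\mid A\mathbf x_q=\mathbf b_q\}$ (flows of commodity $q$, assumed nonempty);

$t_j(\mathbf x):=\sum_q x_{qj}$ (load on arc $j$);

$\mathbf x^*,\ f^*$ (an optimal flow and its cost);

$\ell:=\log_2(k+1)$.

Fix a real number $p\ge2$. Each cost is assumed to be a finite sum

$$f_j(t)=c_jt+\sum_\nu c_{j\nu}|t|^{a_{j\nu}},\qquad c_j,\,c_{j\nu}\ge0,\quad 2\le a_{j\nu}\le p. \tag{2.1}$$

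This includes the usual polynomial costs of traffic assignment. The absolute values matter only because an approximation may evaluate $f_j$ at a negative load. An arc is *nonlinear* if some $c_{j\nu}>0$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $p$.

The starting flow is assumed to satisfy

$$f(\mathbf x^0)-f^*\le k^{p-1}f^*. \tag{2.2}$$

One parallel round supplies such a flow. If each commodity is routed optimally as though it were alone, then

$$f(\mathbf x^0)\le k^{p-1}\sum_{q,j}f_j(x^0_{qj})\le k^{p-1}\sum_{q,j}f_j(x^*_{qj})\le k^{p-1}f^*.$$

In view of (2.2), we may assume $f^*>0$.

Counterparts of the factor $\sigma$ appear in parallel coordinate descent and distributed learning [Tappenden, et al, 15], [Ma, et al, 15]. In [Fercoq and Richtárik 15] the factor depends on the objective term, through the number of blocks occurring in it. This number is still $k$ when every commodity can reach the arc. Overestimates with weights proportional to the current variables go back to [De Pierro 93]. The closest precursor of our rule that we know is [Kim, et al, 13], where the weights in a tomographic reconstruction are adapted to estimates of the remaining change in each variable.

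For quadratic costs, the accelerated gradient method, in the form of [Auslender and Teboulle 06] and from the start described above, has relative error $O(k/N^2)$. Stepsize schedules without momentum give $O(k/N^{1.27})$ [Bok and Altschuler 25]. Thus for $p=2$, Theorem 4.2 does not improve on momentum. It matches it with a pure descent method as long as $N\le k/\log k$. The gain over momentum for $p=2$ is in Theorems 4.3 and 5.2. For $p>2$ the usual gradient bounds depend on the network and its data, and we know of no published network-independent bound with $o(k)$ iterations.

Related bounds are known for congestion minimization. The parallel decomposition bounds of [Grigoriadis and Khachiyan 96] are nearly linear in the number of blocks or of coupling constraints. The algorithm of [Chen, Graur and Sidford 25] solves $n^{o(1)}k/\varepsilon$ single-commodity problems, updating one commodity at a time; see also [Kolmogorov 26]. The distributed methods of [Awerbuch, et al, 12] take a number of rounds polynomial in the route length, $\log n$ and $1/\varepsilon$. Theorem 4.3 is a bound of this last kind for the costs (2.1), with no dependence on $n$, for an algorithm that is not told the route length.

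Our proofs adapt three ideas from elsewhere. Scaling by accumulated statistics comes from [Duchi, et al, 11]. Charging a few large reweightings to an energy comes from [Christiano, et al, 11] and [Ene and Vladu 19]. The lower bounds use the slow spread of information along a chain, as in [Nesterov 04].

## 3. An Approximation with Many Scale Factors

Fix $\mathbf x\in\Omega$ with loads $t_j$, and let $h_j(e):=f_j(t_j+e)-f_j(t_j)$. Choose shares

$$\lambda_{qj}>0,\qquad \sum_q\lambda_{qj}=1\quad(j=1,\dots,n). \tag{3.1}$$

The subproblem of commodity $q$ is

$$\min\ \sum_j\lambda_{qj}\,h_j(d_{qj}/\lambda_{qj})\quad\text{s.t.}\quad\mathbf x_q+\mathbf d_q\in\Omega_q. \tag{SP$_q$}$$

Equal shares give the approximation of Chen and Meyer with $\sigma=k$. The minimum is attained, since $\Omega_q$ is polyhedral and each term is constant or tends to $+\infty$ with $d_{qj}$.

**Example.** Take one arc with cost $t^2$ and two commodities with shares $\lambda$ and $1-\lambda$. The approximation error is

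$$\frac{d_1^2}{\lambda}+\frac{d_2^2}{1-\lambda}-(d_1+d_2)^2=\frac{\big((1-\lambda)d_1-\lambda d_2\big)^2}{\lambda(1-\lambda)}.$$

It vanishes exactly when the flow changes are proportional to the shares.

We first record some estimates for a single arc. Dropping the index $j$, define

$$B(s,t):=f(s)-f(t)-f'(t)(s-t),\qquad Q(s,t):=B(s,t)+B(t,s)=(f'(s)-f'(t))(s-t).$$

**Lemma 3.1** Let $f$ have the form (2.1), let $s\in R$ and $t,T\ge0$, and put $Q=Q(s,t)$. Then, for a constant $C$ depending only on $p$,

(a) $Q\lesssim\min\{B(s,t),B(t,s)\}$;

(b) $T|f'(s)-f'(t)|\lesssim\big((f(T)+f(t))Q\big)^{1/2}+Q$;

(c) $T|f'(s)-f'(t)|\le\tfrac12B(t,T)+C\big(f(T)^{1/2}Q^{1/2}+f(T)^{1/p}Q^{1-1/p}\big)$.

**Proof:** By Hölder's inequality the claims are preserved under nonnegative combinations, and they are trivial for a linear cost. So let $f(t)=|t|^a$ with $2\le a\le p$, and put $w=\max\{|s|,|t|\}$. Then

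$$|f'(s)-f'(t)|\le p^2w^{a-2}|s-t|,\qquad \min\{B(s,t),B(t,s)\}\ge2^{-p-2}w^{a-2}(s-t)^2.$$

The second inequality follows from Taylor's integral formula, because $f''\ge2(w/2)^{a-2}$ on the quarter of the segment next to the endpoint of modulus $w$. These bounds prove (a). They also give

$$T|f'(s)-f'(t)|\le p\,T\,w^{a/2-1}Q^{1/2}. \tag{3.2}$$

Since $|s-t|\le2w$, we have $|s-t|^a\lesssim Q$, and likewise $|t-T|^a\lesssim B(t,T)$. Hence

$$w\lesssim t+Q^{1/a}\lesssim T+B(t,T)^{1/a}+Q^{1/a}.$$

Part (b) follows from (3.2) and $T^2w^{a-2}\le T^a+w^a\lesssim T^a+t^a+Q$.

For (c), the right side of (3.2) is at most a constant times

$$T^{a/2}Q^{1/2}+B(t,T)^{1/2-1/a}\,TQ^{1/2}+TQ^{1-1/a}.$$

By Young's inequality, the middle term with its constant is at most $\frac12B(t,T)$ plus a constant times $(T^a)^{2/(a+2)}Q^{a/(a+2)}$. Each remaining term has the form $f(T)^{1-\beta}Q^\beta$ with $\frac12\le\beta\le1-\frac1p$, and is bounded by the sum of the two extreme cases. □

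Now let each $\mathbf d_q$ solve SP$_q$, and define

$\mathbf x^+:=\mathbf x+\mathbf d$ and $\delta:=f(\mathbf x)-f(\mathbf x^+)$ (new flow and decrease);

$g_j:=f_j'(t_j)$ and $g_j^+:=f'_j(t_j(\mathbf x^+))$ (old and new prices);

$s_{qj}:=t_j+d_{qj}/\lambda_{qj}$ and $g_{qj}:=f_j'(s_{qj})$ (load and price perceived by commodity $q$);

$Q_{qj}:=Q_j(s_{qj},t_j)$.

Absolute values of vectors are taken componentwise.

**Lemma 3.2** For any shares satisfying (3.1):

(a) $\delta\ge0$, $\ \sum_{q,j}\lambda_{qj}Q_{qj}\lesssim\delta$, and $\mathbf g\cdot\mathbf d_q\le0$ for every $q$.

(b) There are numbers $R_q\ge0$ with $\sum_qR_q\lesssim\sqrt{f(\mathbf x)\delta}$ such that

$$\mathbf g\cdot(\mathbf x_q-\mathbf v)\le R_q+|\mathbf g_q-\mathbf g|\cdot\mathbf v\qquad\text{for all }\mathbf v\in\Omega_q.$$

(c) If $\mathbf T\ge0$ and $\sum_jf_j(T_j)\le f(\mathbf x)$, then $|\mathbf g^+-\mathbf g|\cdot\mathbf T\lesssim\sqrt{f(\mathbf x)\delta}$.

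**Proof:** Put $\mu_q:=-\mathbf g_q\cdot\mathbf d_q$. Optimality in SP$_q$ says that

$$\mathbf g_q\cdot(\mathbf x_q-\mathbf v)\le\mu_q\qquad(\mathbf v\in\Omega_q). \tag{3.3}$$

Taking $\mathbf v=\mathbf x_q$ gives $\mu_q\ge0$. Since each $f_j'$ is nondecreasing, $\mathbf g\cdot\mathbf d_q\le\mathbf g_q\cdot\mathbf d_q\le0$. The new load is $t_j^+=\sum_q\lambda_{qj}s_{qj}$, so Jensen's inequality gives

$$\delta\ge\sum_{q,j}\lambda_{qj}\big(f_j(t_j)-f_j(s_{qj})\big)=\sum_q\mu_q+\sum_{q,j}\lambda_{qj}B_j(t_j,s_{qj}).$$

With Lemma 3.1(a), this proves (a) and shows that $\sum_q\mu_q\le\delta$.

By (3.3), the inequality in (b) holds with $R_q:=\mu_q+|\mathbf g_q-\mathbf g|\cdot\mathbf x_q$. The bound on $\sum_q R_q$ needs one more property of the shares, and **we assert that bound only when**

$$x_{qj}\le3\lambda_{qj}t_j\qquad\text{for all }q,j. \tag{3.4}$$

The algorithm below always satisfies (3.4). Lemma 3.1(b) with $T=t_j$ and the Cauchy–Schwarz inequality then give

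$$\sum_{q,j}x_{qj}|g_{qj}-g_j|\lesssim\sum_{q,j}\lambda_{qj}\Big(\sqrt{f_j(t_j)Q_{qj}}+Q_{qj}\Big)\lesssim\sqrt{f(\mathbf x)\delta}+\delta.$$

This suffices because $\delta\le f(\mathbf x)$.

For (c), convexity of $B_j(\cdot,t_j)$ gives

$$Q_j(t_j^+,t_j)\lesssim B_j(t_j^+,t_j)\le\sum_q\lambda_{qj}Q_{qj}.$$

Apply Lemma 3.1(b) with $s=t_j^+$, sum over $j$, and use (a) and Cauchy–Schwarz. □

The quantity still to be controlled is $|\mathbf g_q-\mathbf g|\cdot\mathbf v$. It is large when a desirable flow $\mathbf v$ crosses arcs on which the share of commodity $q$ is too small. The accounts of the next section are designed to limit this term.

## 4. A Share Algorithm

**Algorithm SHARE**

**step 0: initialization:** Let $\mathbf x$ be a flow satisfying (2.2).

Run phases of $H=1,2,4,\dots$ iterations. At the start of each phase set all accounts $E_{qj}$ to zero. Each iteration consists of steps 1–3.

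**step 1: set the shares:** With the convention $0/0=1/k$,

$$\lambda_{qj}\leftarrow\frac13\left(\frac1k+\frac{x_{qj}}{\sum_{q'}x_{q'j}}+\frac{E_{qj}}{\sum_{q'}E_{q'j}}\right).$$

**step 2: solve the subproblems:** Solve SP$_1,\dots,$ SP$_k$ in parallel.

**step 3: update:** Set $E_{qj}\leftarrow E_{qj}+d_{qj}(g_{qj}-g_j)/f(\mathbf x)$, and then $\mathbf x\leftarrow\mathbf x+\mathbf d$.

**Remarks:**

1) The shares satisfy (3.1) and (3.4), so all of Lemma 3.2 applies. The amount added to an account is $\lambda_{qj}Q_{qj}/f(\mathbf x)\ge0$.

2) The algorithm is not given $p$, $f^*$, a route length or a target accuracy. Apart from the subproblems, an iteration takes $O(kn)$ operations and evaluations of costs or derivatives.

3) The proofs in this section apply to any polyhedra $\Omega_q\subset R^n_+$.

A superscript $i$ will denote iteration $i$. Put $F_i:=f(\mathbf x^i)$ and $\delta_i:=F_i-F_{i+1}$. For a given phase, let $F$ and $F'$ be the costs at its start and end, and put $\Lambda:=\ln(F/F')$. Summing over the phase,

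$$\sum_i\delta_i/F_i\le\Lambda,\qquad\sum_i\sqrt{\delta_i/F_i}\le\sqrt{H\Lambda}. \tag{4.1}$$

Let $\bar E_j$ be the sum of the accounts on arc $j$ at the end of the phase. Lemma 3.2(a) gives

$$\sum_j\bar E_j\lesssim\Lambda. \tag{4.2}$$

The next lemma is the reason for the third term in step 1.

**Lemma 4.1** Fix a phase and a pair $(q,j)$. There are numbers $u_i\ge0$, one for each iteration of the phase, such that

$$Q^i_{qj}/F_i\le3\bar E_ju_i$$

and the following hold. Call $i$ a *jump* of $(q,j)$ if $u_i>1$.

(a) There are at most $\ell$ jumps, and there are none if arc $j$ is linear.

(b) The sum of the $u_i$ over the other iterations is at most $\ell$.

(c) For $\frac12\le\beta\le1$, $\ \sum_iu_i^\beta\le2(k+1)^\beta+H^{1-\beta}\ell^\beta$.

**Proof:** If $\bar E_j=0$, as on a linear arc, then every $Q^i_{qj}$ vanishes and we take $u_i=0$. Otherwise put

$$e_i:=E^i_{qj}+\bar E_j/k,\qquad u_i:=(e_{i+1}-e_i)/e_i.$$

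Accounts do not decrease within a phase, so $\lambda^i_{qj}\ge e_i/(3\bar E_j)$. Therefore

$$Q^i_{qj}/F_i=(e_{i+1}-e_i)/\lambda^i_{qj}\le3\bar E_ju_i.$$

The product $\prod_i(1+u_i)$ telescopes and is at most $k+1$. This proves (a). It also proves (b), since $u\le\log_2(1+u)$ on $[0,1]$.

If there are $J$ jumps, each has $u_i\le(k+1)2^{1-J}$. Their contribution to (c) is thus at most $J2^{(1-J)/2}(k+1)^\beta\le2(k+1)^\beta$. The other terms are bounded by (b) and Hölder's inequality. □

**Theorem 4.2** Under (2.1) and (2.2), the iterates of Algorithm SHARE satisfy, for every network and every $N\ge1$,

$$\frac{f(\mathbf x^N)-f^*}{f^*}\ \lesssim\ \rho(N):=\frac{\ell}{N}+\frac{k}{N^2}+\frac{k^{p-1}}{N^p}.$$

**Proof:** Write $x^*_{qj}=\lambda^*_{qj}t_j^*$, where $\lambda^*_{qj}\ge0$ and $\sum_q\lambda^*_{qj}=1$. By convexity and Lemma 3.2(b),

$$F_i-f^*\le\sum_q\mathbf g^i\cdot(\mathbf x^i_q-\mathbf x^*_q)\le\sum_qR^i_q+\sum_{q,j}\lambda^*_{qj}\,t^*_j|g^i_{qj}-g^i_j|.$$

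Apply Lemma 3.1(c) with $T=t_j^*$. Optimality of $\mathbf x^*$ gives $\sum_jB_j(t^i_j,t_j^*)\le F_i-f^*$, so the terms $\frac12B_j$ can be absorbed on the left. With $\beta$ running over the two values $\frac12$ and $1-\frac1p$, we obtain

$$F_i-f^*\lesssim\sqrt{F_i\delta_i}+\sum_\beta\sum_{q,j}\lambda^*_{qj}f_j(t_j^*)^{1-\beta}(Q^i_{qj})^\beta.$$

Divide by $F_i$, use $F_i\ge F'$, and average over the phase. Lemma 4.1(c), Hölder's inequality in $j$, (4.1) and (4.2) yield

$$1-\frac{f^*}{F'}\lesssim\sqrt{\frac\Lambda H}+\sum_\beta\left(\frac{f^*}{F'}\right)^{1-\beta}\Lambda^\beta\left[\frac{k^\beta}H+\left(\frac\ell H\right)^\beta\right]. \tag{4.3}$$

The bracket is $\lesssim\rho(H)^{1-\beta}$. For its first term this follows from the definition of $\rho$. Its second term is at most $(\ell/H)^{1-\beta}$ if $\ell\le H$, and at most $\ell/H\lesssim k^\beta/H$ otherwise.

Write $F=(1+\varepsilon)f^*$ and $F'=(1+\varepsilon')f^*$, so that $\Lambda\le\varepsilon/(1+\varepsilon')$. Multiply (4.3) by $1+\varepsilon'$, and use $\varepsilon'\le\varepsilon$ and $1/H\le\rho(H)$:

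$$\varepsilon'\lesssim\frac{\varepsilon}{\sqrt H}+\sum_\beta\varepsilon^\beta\rho(H)^{1-\beta}.$$

By Young's inequality there are constants $H_0>1$ and $C$, depending only on $p$, such that

$$\varepsilon'\le2^{-p-1}\varepsilon+C\rho(H)\qquad\text{whenever }H\ge H_0.$$

For $H<H_0$, (2.2) gives $\varepsilon'\le k^{p-1}\le H_0^p\rho(H)$. Since $\rho(H/2)\le2^p\rho(H)$, induction over the phases gives

$$\varepsilon'\le\max\{2C,H_0^p\}\,\rho(H).$$

The last phase completed within $N$ iterations has $H>N/4$, and the cost never increases. □

Relative error $\varepsilon$ is therefore reached in

$$O\big(\varepsilon^{-1}\log k+\sqrt{k/\varepsilon}+k^{1-1/p}\varepsilon^{-1/p}\big)$$

iterations. The powers of $k$ come only from the jumps. A short route meets few jumps, and the next proof discards those iterations separately for each route.

**Theorem 4.3** Assume (2.1) and (2.2), and let $L\ge1$. Let $\bar{\mathbf x}\in\Omega$ be such that each $\bar{\mathbf x}_q$ is a convex combination of flows in $\Omega_q$, each positive on at most $L$ nonlinear arcs. There is a constant $C_p$, depending only on $p$, such that for $0<\varepsilon\le1$ Algorithm SHARE satisfies

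$$f(\mathbf x^N)\le(1+\varepsilon)f(\bar{\mathbf x})\qquad\text{for all }N\ge C_pL^2\ell^3/\varepsilon.$$

For commodities with one origin and one destination, the hypothesis holds if $\bar{\mathbf x}$ is made up of routes with at most $L$ nonlinear arcs. The flow $\bar{\mathbf x}$ need not be optimal, and the iterates may use longer routes.

**Proof:** Write $\bar{\mathbf x}_q=\sum_{\mathbf v}\pi_{q\mathbf v}\mathbf v$ for the given combinations. Put $\bar f:=f(\bar{\mathbf x})$, and write $\bar x_{qj}=\bar\lambda_{qj}\bar t_j$ with $\bar\lambda_{qj}\ge0$ and $\sum_q\bar\lambda_{qj}=1$. We may assume that $F_N\ge\bar f$. Let $W:=\lceil L\ell\rceil$, and consider a completed phase with $H\ge2W$.

Call an iteration *clear* for $(q,\mathbf v)$ if it is not a jump of any pair $(q,j)$ with $v_j>0$. By Lemma 4.1(a), all but at most $W$ iterations of the phase are clear. Define

$$G_i(q,\mathbf v):=\mathbf g^i\cdot(\mathbf x_q^i-\mathbf v).$$

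Since $\mathbf g^i\cdot\mathbf d^i_q\le0$,

$$G_{i+1}(q,\mathbf v)-G_i(q,\mathbf v)\le|\mathbf g^{i+1}-\mathbf g^i|\cdot(\mathbf x_q^{i+1}+\mathbf v). \tag{4.4}$$

Take a block $I=\{a,\dots,b-1\}$ of $2W$ iterations in the phase. For each clear $i\in I$, bound $G_i$ by Lemma 3.2(b), and bound $G_b-G_i$ by the sum of the right sides of (4.4) over $I$. Average over these iterations, of which there are at least $W$. Then sum over $(q,\mathbf v)$ with weights $\pi_{q\mathbf v}$. By convexity this gives

$$F_b-\bar f\le\frac1W\sum_{i\in I}\Big(\sum_qR_q^i+S_i\Big)+\sum_{i\in I}|\mathbf g^{i+1}-\mathbf g^i|\cdot(\mathbf t^{i+1}+\bar{\mathbf t}).$$

Here $S_i:=\sum'\bar x_{qj}|g^i_{qj}-g^i_j|$, and the prime restricts the sum to pairs $(q,j)$ for which $i$ is not a jump. Add $\sum_{i\in I}\delta_i$ to both sides, divide by $F_a$, and apply Lemma 3.2(b),(c):

$$1-\frac{\bar f}{F'}\le1-\frac{\bar f}{F_a}\lesssim\sum_{i\in I}\sqrt{\frac{\delta_i}{F_i}}+\frac1W\sum_{i\in I}\frac{S_i}{F_i}. \tag{4.5}$$

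Put $U_i:=\sum'\bar\lambda_{qj}Q^i_{qj}/F_i$. Lemma 3.1(b) and Cauchy–Schwarz give $S_i/F_i\lesssim\sqrt{U_i}+U_i$. Lemma 4.1(b) and (4.2) give $\sum_iU_i\lesssim\ell\Lambda$. Averaging (4.5) over $\lfloor H/(2W)\rfloor\ge H/(4W)$ disjoint blocks, we find

$$1-\frac{\bar f}{F'}\lesssim W\sqrt{\frac\Lambda H}+\sqrt{\frac{\ell\Lambda}H}+\frac{\ell\Lambda}H. \tag{4.6}$$

Write $F=(1+\xi)\bar f$ and $F'=(1+\xi')\bar f$. By (2.2), $\Lambda\le\min\{\xi,p\ell\}$. For $H\ge2pW^2\ell$, the last two terms of (4.6) are each at most the first. Hence

$$\frac{\xi'}{1+\xi'}\le CW\sqrt{\Lambda/H}$$

with $C\ge1$ depending only on $p$.

Put $H_1:=4pC^2W^2\ell$. Every phase with $H\ge H_1$ then satisfies

$$\xi'\le1,\qquad\xi'\le2CW\sqrt{\xi/H}.$$

We claim that $\xi'\le2H_1/H$ in all these phases. The first has $H<2H_1$, so the claim follows from $\xi'\le1$. In a later one, induction gives $\xi\le4H_1/H$, and so

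$$\xi'\le4CW\sqrt{H_1}/H\le2H_1/H.$$

The theorem follows for $N\ge8H_1/\varepsilon$. □

## 5. Lower Bounds

A *scaled method* keeps, for each commodity, the convex hull $X_q$ of $\mathbf x_q^0$ and all its earlier subproblem solutions. Let $X:=X_1\times\cdots\times X_k$. In each iteration the method chooses $\mathbf y,\mathbf z\in X$, factors $\sigma_{qj}>0$ and radii $\alpha_q\in(0,\infty]$. It then solves exactly, for every $q$,

$$\min\ \sum_j\frac1{\sigma_{qj}}f_j\big(t_j(\mathbf y)+\sigma_{qj}(u_j-z_{qj})\big)\quad\text{s.t.}\quad\mathbf u\in\Omega_q,\ \ \|\mathbf u-\mathbf z_q\|_\infty\le\alpha_q. \tag{5.1}$$

Its output is any point of $X$. All choices may use complete knowledge of the problem.

With $\mathbf y=\mathbf z$ and one factor, (5.1) is the separable trust region subproblem of Chen and Meyer, before piecewise-linear approximation. Allowing $\mathbf y\ne\mathbf z$ admits momentum in the form used by Auslender and Teboulle.

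A scaled method is *uniform* if $\sigma_{qj}$ does not depend on $j$. It is *symmetric* if $\sigma_{qj}=\sigma_{qj'}$ whenever arcs $j$ and $j'$ have the same cost and have carried the same flow of every commodity, both in $\mathbf x^0$ and in all earlier solutions. Uniform methods are symmetric, and so is Algorithm SHARE.

Our examples are built from *combs*. A comb has $M$ shared arcs, its *teeth*, each followed by a zero-cost arc to a common destination. A commodity using the comb enters at the first node of a private path $v_1,\dots,v_M$, its *spine*.

- Each link from $v_r$ to $v_{r+1}$ consists of one nonlinear arc between two zero-cost arcs.
- The nonlinear spine arcs and the teeth have the same strictly convex cost $\psi$, and initially carry the same background load $b\in\{0,1\}$.
- A private linear *exit* leads from $v_r$ to tooth $r$. Its unit cost is $(M-r)\psi'(b)+r\tau$, where $\tau>0$.

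At background prices, each route is thus dearer than the preceding one by $\tau$. The *depth* is the least $D\ge1$ such that, at every point of $X$, the spine arcs after $v_D$ and the teeth after the $D$th carry exactly their initial background flow. In both examples below, the subproblems leave that background flow in place.

**Lemma 5.1** Suppose that $\sum_jf_j'(t_j(\mathbf x))\le\Gamma$ on $\Omega$. In an iteration of a symmetric method begun at depth $D$, no commodity entering the comb uses a tooth with index greater than $D+1+\log_2(1+\Gamma/\tau)$.

**Proof:** Fix a commodity and its solution $\mathbf u$. On all nonlinear arcs of the comb beyond depth $D$, its objective term has the same slope $\psi'(b)+G(u)$ at flow $u$, where $G$ is increasing and $G(0)=0$. Let $w_r$ be its flow on tooth $r$.

Suppose that $r>D$ and $w_{r+1}>0$. A little flow can be moved from route $r+1$ to route $r$. The trust region permits this, because $w_r$ is less than the flow entering $v_r$, which is at most $\alpha_q$. The link after $v_r$ carries at least $w_{r+1}$, so optimality gives

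$$G(w_r)\ge\tau+2G(w_{r+1}).$$

If the last tooth used is $D+h$ with $h\ge1$, it follows that $w_{D+1}>0$ and $G(w_{D+1})\ge(2^{h-1}-1)\tau$.

The circulation $\mathbf u-\mathbf z_q$ contains a cycle through tooth $D+1$ that agrees with it in sign. Reducing this cycle is feasible, so the total slope on its increased arcs is at most the total slope on its decreased arcs. The former slopes are nonnegative, and each of the latter is at most $f_j'(t_j(\mathbf y))$. Hence $G(w_{D+1})\le\Gamma$. □

The first application separates one scale factor from many.

**Theorem 5.2** There are absolute constants $c_0,c_1>0$ with the following property. If $N\ge1$ and $N^3\ell^2\le c_0k$, there is a problem with $p=2$ and $k$ origin-destination commodities, with a start satisfying (2.2), on which:

(a) the output of every uniform method after $N$ iterations costs at least $c_1kf^*/(N^3\ell^2)$;

(b) Algorithm SHARE reaches cost $4f^*$ in $O(\ell^3)$ iterations.

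**Proof:** Use $k$ parallel combs with $\psi(t)=kt^2/2$, $b=0$ and $\tau=1$. Let $M=\lceil CN\ell\rceil$ for a large absolute constant $C$, and put

$$\kappa:=2MN,\qquad c:=\kappa+2M.$$

Each commodity sends one unit from its own origin. It has a private *direct arc* to the destination with unit cost $c$. It also has a private *trunk* with cost $\kappa t^2/2$, which leads to its spines in all $k$ combs. Initially it sends $1/k$ through the first tooth of every comb. We choose $c_0$ so small that $cM\le k$, which also gives $2N\le k$.

A commodity's flow is determined by its values on the teeth, where (5.1) is strictly convex. Solutions are therefore unique. By induction, a uniform method gives each commodity the same flow in every comb, and this flow is at most $1/k$.

The bound $\Gamma$ is polynomial in $k$ and $M$. By Lemma 5.1, if $C$ is large enough, the depth stays below $M$ throughout the $N$ iterations.

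Suppose that a subproblem with factor $\sigma$ raises the direct flow above its value in $\mathbf z$ by $\theta>1/(2N)$. Then the trunk flow falls by $\theta$, and $\alpha_q\ge\theta>1/k$. The trust region is therefore inactive inside the combs, and a little flow can be moved from the direct arc to a route through tooth $M$. The slope of that route is at most

$$\underbrace{\kappa(1-\sigma\theta)}_{\text{trunk}}+\underbrace{(M-1)(1+\sigma)}_{\text{spine}}+\underbrace{M}_{\text{exit}}+\underbrace{\sigma}_{\text{tooth}}\ <\ c+\sigma(M-\kappa\theta)\ <\ c.$$

This contradicts optimality, whatever the value of $\sigma$.

After $N$ iterations, every point of $X$ thus has direct flows at most $1/2$. At least $k/2$ units cross the $kM$ teeth, at a cost of at least $k^2/(8M)$. Routing everything directly costs $kc\le4kMN$. The ratio is at least $k/(32M^2N)$, which proves (a).

If $T$ units use the combs, the cost is at least $c(k-T)+T^2/(2M)$. Hence

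$$f^*\ge kc-c^2M/2\ge kc/2.$$

The initial cost is $k\kappa/2+k+k^2/2\le k^2c/2\le kf^*$, so (2.2) holds. Apply Theorem 4.3 to the direct routing with $L=1$ and $\varepsilon=1$. It gives cost at most $2kc\le4f^*$ in $O(\ell^3)$ iterations. □

Taking $N$ to be a small multiple of $(k/\ell^2)^{1/3}$ gives the separation stated in the abstract. We next show that the powers of $k$ in Theorem 4.2 are necessary.

**Theorem 5.3** Let $k\ge2$, $N\ge1$ and $\tilde N:=N\log_2(kN)$. There is a problem satisfying (2.1), with a start satisfying (2.2), on which the output $\mathbf x$ of every symmetric method after $N$ iterations has

$$\frac{f(\mathbf x)-f^*}{f^*}\gtrsim\min\left\{1,\ \frac k{\tilde N^2}+\frac{k^{p-1}}{\tilde N^p}\right\}.$$

**Proof:** Use one comb with $\psi(t)=|t|^p$, $b=1$ and $\tau=1/(2M^2)$. Take $M=2\lceil C\tilde N\rceil$, with $C$ large and depending only on $p$. Each of $K:=k-1$ commodities sends one unit through the comb, initially by the first tooth.

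The last commodity supplies the background. For every nonlinear arc it has a unit source joined to the tail and a unit sink joined from the head, both by zero-cost arcs. For each spine arc there is also a bypass from this source to this sink, with unit cost $p=\psi'(1)$. The bypasses are initially unused.

Contracting each of these four-node gadgets leaves an acyclic network in which the background is a circulation. The background therefore cannot leave its gadgets, and its subproblem separates over them. Beyond the current depth, its unique solution keeps the unit of flow on the nonlinear arc. Since $\Gamma/\tau\le(kM)^{O(p)}$, Lemma 5.1 shows that the depth after $N$ iterations is at most $M/2$.

Let $Y_r$ be the flow of the first $K$ commodities on tooth $r$, and put

$$\phi(Y):=(1+Y)^p-1-pY,\qquad \Phi:=K(M-1)+M+pKM.$$

A spine gadget crossed by a flow $v\in[0,1]$ costs at least $1+pv$, with equality when $v$ units of background take the bypass. Consequently

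$$f(\mathbf x)\ge\Phi+\sum_r\big(\phi(Y_r)+r\tau Y_r\big),$$

with equality for a suitable background flow. In particular $f^*\ge\Phi\ge k$ and $f(\mathbf x^0)-f^*\le\phi(K)\le k^p$, so (2.2) holds.

Since $\phi''(Y)=p(p-1)(1+Y)^{p-2}$, we have $\phi(2Y)\ge4\phi(Y)$ and $\phi(Y)\ge\max\{Y^2,Y^p\}$ for $Y\ge0$. Put $V:=M\phi(K/M)$. A flow confined to the first $M/2$ teeth costs at least

$$\Phi+\tfrac M2\,\phi(2K/M)\ge\Phi+2V.$$

Spreading the flow evenly over all teeth gives

$$f^*\le\Phi+V+\tau MK\le\Phi+\tfrac32V.$$

As $\Phi\lesssim KM$, the relative error is $\gtrsim\min\{1,\phi(K/M)/K\}$, which gives the claim. □

A smaller example accounts for the term of order $1/N$. It also shows that the shares must be learned rather than planned.

**Proposition 5.4** Consider a method that solves all SP$_q$ with shares satisfying (3.1) and always moves to $\mathbf x+\mathbf d$. For every $N$ there is a problem with $p=2$, and a start satisfying (2.2), on which its relative error after $N$ iterations is at least $1/(6+6N)$. If the sequence of shares is chosen without regard to the costs and the start, the bound improves to $k/(6k+6N)$.

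**Proof:** Each commodity divides one unit between a shared arc of cost $t^2$ and a private linear arc. Let $S$ be an upper bound on the sum of the first $N$ shares of commodity 1 on the shared arc. We may always take $S=N$. For shares chosen in advance we may take $S=N/k$, after renumbering the commodities.

Put $\eta:=1/(2+2S)$, and let the private unit costs be $2,\ 2-2\eta,\ 0,\dots,0$. Start with shared flows $x_1=0$, $x_2=1-\eta$, and all others zero. While $1-\eta\le t\le1$, the only nonzero steps are

$$d_1=\lambda_1(1-t),\qquad d_2=\max\{\lambda_2(1-\eta-t),\,-x_2\},$$

and these keep $t$ in that interval. After $N$ iterations we have $x_1\le\eta S$, and so $x_2\ge1-\eta-\eta S=\frac12$. Along the run,

$$f-f^*=(1-t)^2+2\eta x_2,\qquad f^*=3-2\eta.$$

Thus (2.2) holds, and the final relative error is at least $\eta/3$. □

## 6. Conclusions

For costs of the form (2.1) and exact subproblems, giving each commodity its own scale factor on each arc changes the worst-case behavior of scaled separable approximation. Shares fixed in advance, including the choice $\sigma=k$, can leave a relative error of order $\min\{1,k/N\}$. Shares learned by Algorithm SHARE leave $O(\log k/N+k/N^2+k^{p-1}/N^p)$ on every network. For errors below one, Theorem 5.3 and Proposition 5.4 show that no symmetric rule for the shares can improve this by more than logarithmic factors. For $N\le k$, neither can any symmetric scaled method, with or without momentum.

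When a good flow with short routes exists, the iteration count is polylogarithmic in $k$. On the problems of Theorem 5.2, every uniform method needs a number of iterations polynomial in $k$.

These bounds count parallel iterations, and no computational tests are reported. It remains open whether the factor $\log k$ in Theorem 4.2 is necessary, and how coarse a piecewise-linear mesh can be while preserving the upper bounds.
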